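# The Fermat-Weber problem in quasi-linear bit complexity and polylogarithmic parallel time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ weighted points in $\mathbb R^d$, the Fermat-Weber problem asks for a point which minimizes the weighted sum of the Euclidean distances to them. Let the coordinates and the positive weights be $L$-bit integers. We derive a deterministic algorithm which finds a point within distance $2^{-L}$ of an optimal location with $ndL\log^{O(1)}(ndL)$ bit operations. Up to the polylogarithmic factor this is the length of the input, and no assumption on the position of the points is needed. A variant runs in polylogarithmic parallel time with polynomial work, so the same task lies in $\mathcal{NC}$, even if $d$ is part of the input. In contrast, for variable $d$ the inverse Fermat-Weber problem with unit cost is $\mathcal P$-hard to approximate even within exponential factors.

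## 1 Direct and inverse location problems

A direct location problem asks for an optimal site. In the inverse problem the site is prescribed, and the data are to be changed as cheaply as possible so that it becomes optimal. It is a basic question which of the two is harder. Ahuja and Orlin [1] showed that for linear objective functions polynomial solvability passes from the direct to the inverse problem, whereas Cai, Yang and Zhang [6] found an easy center problem with an $\mathcal{NP}$-hard inverse. For the Fermat-Weber problem the order appeared to be the opposite one. Burkard, Galavii and Gassner [5] solved its inverse in the plane, for unit cost and a site different from the given points, by an $O(n\log n)$ greedy algorithm. They contrasted this with the unknown complexity of the direct problem.

Bajaj [3] proved that the optimal location, the 1-median, is in general not expressible by radicals. One therefore asks for the cost of computing it to a prescribed number of bits. The classical method is the iteration of Weiszfeld [17]. Polynomial bounds in $\log(1/\varepsilon)$ for accuracy $\varepsilon$ were obtained by Chandrasekaran and Tamir [7] with the ellipsoid method and by Xue and Ye [18] with an interior point method. The best bound known to us is due to Cohen, Lee, Miller, Pachocki and Sidford [8]. Their randomized algorithm approximates the optimal value within a factor $1+\varepsilon$ by $O(nd\log^3(1/\varepsilon))$ arithmetic operations. For $\varepsilon=2^{-L}$ this gives $O(ndL^3)$ operations, before the length of the numbers is charged (see [10] on this distinction). These polynomial methods need a number of successive stages which is at least proportional to $L$. Methods of Newton type, such as Overton's [15], converge quadratically, but this is a local property.

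In this paper we determine the bit complexity of the task up to a polylogarithmic factor. For $L$-bit integer data, a 1-median can be computed to within $2^{-L}$ with $ndL\log^{O(1)}(ndL)$ bit operations. It can also be computed to this accuracy in parallel time $\log^{O(1)}(ndL)$ with polynomial work. In fixed dimension one algorithm attains both bounds. To our knowledge neither a quasi-linear bit bound nor membership in $\mathcal{NC}$ was known. For variable dimension the inverse problem contains linear programming. Hence, unless $\mathcal P=\mathcal{NC}$, it is the inverse problem which is harder to approximate in parallel. We do not treat the exact comparison of the optimal value with a given number.

Several earlier ideas enter the algorithm.

- The greedy method of [5] keeps the resultant force parallel to an axis and closes the remaining scalar gap by changing weights. We do the same by changing the location.
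- That the objective function has at most one flat direction, along which one can search, is the key observation of [8].
- We find this direction by the Frequent Directions sketch [11], and we solve linear systems by recursive refinement in variable precision as in [13].
- We discard points by prune and search [14], and we use a bound on third derivatives of the kind studied by Bach [2].

The main new tool is a test which can be started at any point and at any scale, and which either locates the 1-median or proves that it is not nearby. This permits a binary search over the *exponent* of the scale, so the scales need not be visited one after another.

Section 2 fixes the model of computation and collects basic estimates. The test is developed in Section 3. In Section 4 we use it to separate the 1-median from the given points. We then show that Newton's method along a suitable curve converges quadratically, however ill-conditioned the instance is, which yields the main result, Theorem 4.3. Section 5 deals with the inverse problem.

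## 2 The Fermat-Weber problem and the model of computation

Let $P_1,\dots,P_n\in\mathbb Z^d$ be points, not necessarily distinct, with coordinates of absolute value at most $2^L$, and let $w_i\in\{1,\dots,2^L\}$ be their weights. Every number is written with a sign and $L+1$ binary digits. A higher accuracy can be requested by increasing $L$. We denote the Euclidean norm by $|\cdot|$ and put

$$r_i(x)=|x-P_i|,\qquad u_i(x)=\frac{x-P_i}{r_i(x)},\qquad f(x)=\sum_{i=1}^n w_ir_i(x).$$

A minimizer of $f$ is a *1-median*. Away from the given points, $\nabla f=\sum w_iu_i$ is the negative of the resultant force. The following facts are classical.

**Theorem 2.1.** *A point $x^*$ is a 1-median if and only if there are vectors $u_i^*$ of length at most 1, with $u_i^*=u_i(x^*)$ whenever $P_i\ne x^*$, such that $\sum w_iu_i^*=0$. Every 1-median lies in the convex hull of the given points. It is unique if they are not collinear.*

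Put $B=L+\lceil\log_2(nd)\rceil$ and $\ell=\lceil\log_2(2ndL)\rceil$. The symbol $\tilde O$ hides factors $\ell^{O(1)}$.

**Definition 2.2.** *A computation is called fast if it has a deterministic sequential implementation with $\tilde O(ndL)$ bit operations, and also a deterministic parallel (PRAM) implementation with time $\ell^{O(1)}$ and $\tilde O((n+d)d^2L)$ bit operations in total.*

A sequence of $\ell^{O(1)}$ fast computations is fast. By fast multiplication [16] and Newton iteration [4], arithmetic operations and square roots on $b$-bit numbers take $b\log^{O(1)}b$ bit operations and, simultaneously, parallel time $\log^{O(1)}b$. Hence it is fast to evaluate all $r_i$, all $u_i$ and $\nabla f$ to $O(B)$ bits at a point with $O(B)$-bit coordinates. It is also fast to sort the points by every coordinate. The entries of each rational vector below have a common denominator with $O(B)$ bits.

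Collinearity can be checked fast. In the collinear case a weighted median on the line, found by sorting, is an exact solution. *From now on the points are not collinear*, and $x^*$ denotes the 1-median.

For a unit vector $u$ let $\Delta(h,u)=|h|^2-\langle u,h\rangle^2$. Differentiation gives

$$D^2f[h,h]=\sum_i\frac{w_i}{r_i}\Delta(h,u_i),\qquad D^3f[h,h,h]=-3\sum_i\frac{w_i}{r_i^2}\langle u_i,h\rangle\Delta(h,u_i).\tag{1}$$

For $a=|a|u$ we use the elementary inequalities

$$|a+h|\le |a|+\langle u,h\rangle+\frac{|h|^2}{2|a|}\qquad(a\neq0),\tag{2}$$

$$|a+h|\ge|\langle u,a+h\rangle|+\frac{\Delta(h,u)}{2M}\qquad(M>0,\ M\ge|a+h|),\tag{3}$$

$$\left|\frac{a+h}{|a+h|}-u\right|\le\frac{2|h|}{|a|}\qquad(a\ne 0,\ a+h\ne0).\tag{4}$$

Inequality (3) follows from $|a+h|^2-\langle u,a+h\rangle^2=\Delta(h,u)$.

**Lemma 2.3.** *There is an explicit rational number $\gamma\ge2^{-O(B)}$ such that for all $x$*

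$$f(x)-f(x^*)\ge\gamma\min\{|x-x^*|,|x-x^*|^2\}.\tag{5}$$

**Proof.** By convexity we may assume that $h=x-x^*$ satisfies $0<|h|\le1$. All distances occurring below are then at most $D=4d\,2^L$.

Let $P_j$ have the largest distance $\delta$ from the line through $x^*$ and $x$. Three non-collinear integer points yield two edge vectors with $|a_1\wedge a_2|\ge1$. Their components orthogonal to the line have length at most $2\delta$, so $|a_1\wedge a_2|\le4\delta D$. Thus $\delta\ge1/(4D)$.

Let $y=(x+x^*)/2$ and $a=y-P_j=|a|u$. Then $\Delta(h,u)=|h|^2\delta^2/|a|^2\ge|h|^2/(16D^4)$. Using $f(y)\ge f(x^*)$, the convexity of the other summands and (3), we get

$$f(x)-f(x^*)\ge f(x)+f(x^*)-2f(y)\ge|a+\tfrac h2|+|a-\tfrac h2|-2|a|\ge\frac{\Delta(h,u)}{4D}.$$

Hence $\gamma=1/(64D^5)$ is suitable. □

The exponentially small number $\gamma$ determines the length of the numbers. In the numbers of iterations it enters only through $\log B$.

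## 3 A test for the position of the 1-median

A *frame* $(c,\rho)$ consists of a point $c$ with dyadic $O(B)$-bit coordinates and a power of two $\rho$ with $|\log\rho|=O(B)$. Working in a frame means the following normalization.

1. Replace every point $x$ by $(x-c)/\rho$.
2. In the new coordinates, let $s_i$ be the least number in $\{1,2,4,\dots\}$ with $|P_i|\le s_i$.
3. Multiply the weights by a common factor so that the numbers $p_i=w_i/s_i$ sum to 1.

This is done exactly, and it is fast. We keep the symbols $P_i,w_i,f,x^*$ for the normalized instance. Inequality (5) remains valid with another explicit $\gamma\ge2^{-O(B)}$. Since $s_i>1$ implies $|P_i|>s_i/2$, we have for $A\ge1$ and $|x|\le A$

$$r_i(x)\le(1+|x|)s_i,\qquad\text{and}\qquad r_i(x)\ge s_i/4\quad\text{if }s_i>4A.\tag{6}$$

Throughout, $\eta=2^{-16}$. No attempt is made to keep the constants small.

### 3.1 The choice of an axis and of levels

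For a unit vector $e$ let $\Pi=I-ee^T$ denote the projection onto $e^\perp$.

**Lemma 3.1.** *Given unit vectors $u_1,\dots,u_n$ to $O(B)$ bits, a fast computation yields a rational unit vector $e$ with*

$$\sum_ip_i\Delta(h,u_i)\ge\tfrac12|\Pi h|^2-\eta|h|^2\qquad\text{for all }h.\tag{7}$$

**Proof.** Put $Q(a)=aa^T-\frac12|a|^2I$. Two vectors $a,a'$ are merged as follows. Let $\sigma_1\ge\sigma_2$ be the two largest eigenvalues of $aa^T+a'a'^T$, and let $v$ be a vector in the eigenspace of $\sigma_1$ with $|v|^2=\sigma_1-\sigma_2$. Then $aa^T+a'a'^T\preceq vv^T+\sigma_2I$ and $\sigma_1+\sigma_2=|a|^2+|a'|^2$. Therefore

$$Q(a)+Q(a')\preceq Q(v),\qquad|v|^2\le|a|^2+|a'|^2.$$

The vector $v$ is a linear combination of $a$ and $a'$. Its coefficients are obtained from their $2\times2$ Gram matrix by a constant number of arithmetic operations and square roots.

Merge the vectors $\sqrt{p_i}\,u_i$ along a balanced binary tree. Round the vector at each node with error at most $\varepsilon=\eta/(7n)$, without increasing its length. All vectors have length at most 1, so each rounding changes $Q$ by at most $3\varepsilon$ in norm. Write the final vector as $v=|v|\hat e$ with $|\hat e|=1$. Then

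$$\sum_ip_iu_iu_i^T-\tfrac12I\preceq Q(v)+6n\varepsilon I\preceq\tfrac12\hat e\hat e^T+6n\varepsilon I.$$

Rounding stereographic coordinates gives a rational unit vector $e$ with $|e-\hat e|\le\varepsilon$. Replacing $\hat e$ by $e$ costs at most another $\varepsilon I$, and (7) follows. □

We shall cut the space by hyperplanes orthogonal to $e$. The next lemma finds hyperplanes which have little weight close to them. Let $M=\lceil\log_2n\rceil+2$ and $K=256(M+2)^3$.

**Lemma 3.2.** *Given $O(B)$-bit rationals $t_1,\dots,t_n$ and a half-open interval $J_0$ of length $1/16$ with $O(B)$-bit endpoints, a fast computation yields $t\in J_0$ with*

$$\sum_i\frac{p_i+1/n}{|t-t_i|}\le K.\tag{8}$$

**Proof.** Put the mass $(p_i+1/n)/2$ on $t_i$. Divide $J_k$ into $M+2$ equal half-open parts, and let $J_{k+1}$ be a lightest one among the $M$ inner parts. Then $J_k$ has mass at most $M^{-k}$. Stop at the first $k$ with $M^k>2n$. This $k$ is at most $M$, and $J_k$ contains no $t_i$. Let $t$ be its midpoint.

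For each of the constructed intervals $J_j$, every number outside $J_j$ has distance at least $|J_j|/(M+2)$ from $t$. Group the $t_i$ according to the last interval containing them, if any. Half of the sum in (8) is then at most

$$16(M+2)+16\sum_{j=0}^{M-1}M^{-j}(M+2)^{j+2}\le128(M+2)^3,$$

because $(1+2/M)^M<8$. □

### 3.2 Minimization on a hyperplane

The following lemma is the only place where the sequential and the parallel algorithm differ. Here and below, $\kappa\geq 1$ is a known number of size $\ell^{O(1)}$, and $b=O(B)$.

**Lemma 3.3.** *Let $H=\beta I+\sum_{j=1}^{n+2}\pm v_jv_j^T$, where $0\le\beta\le\kappa$, $|v_j|^2\le\kappa$ and $\kappa^{-1}I\preceq H\preceq\kappa I$. Let $|q|\le1$, and let these data be given to $O(B)$ bits. Then a fast computation yields $y$ with $|Hy-q|\le2^{-b}$.*

**Proof.** The matrix $E=I-H/\kappa$ has norm at most $1-\kappa^{-2}$.

*Sequential implementation.* Put $b_k=2^k+2$. We define procedures $S_k$ which, for any $|q|\le1$, return $y$ with $|Hy-q|\le2^{-b_k}$. In particular $|y|\le2\kappa$.

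The procedure $S_0$ starts from $y=0$ and performs $O(\kappa^2)$ steps $y\leftarrow y+(q-Hy)/\kappa$ with $O(\ell)$-bit numbers. The procedure $S_{k+1}$ computes

$$y_1=S_k(q),\qquad q_1\approx2^{b_k-1}(q-Hy_1),\qquad y=y_1+2^{1-b_k}S_k(q_1),$$

where the error in $q_1$ is at most $2^{-b_k}$. Then $|q_1|\le1$, and the residual of $y$ is at most $2^{1-b_k}\cdot2\cdot2^{-b_k}=2^{-b_{k+1}}$.

We need only $k=O(\ell)$. By induction the output of $S_k$ has $b_k+k+O(\ell)$ bits per entry. To form $q_1$ it suffices to truncate $q$, $\beta$ and the $v_j$ to $O(b_k+\ell)$ bits, and a product with $H$ takes $O(nd)$ arithmetic operations. Thus the bit cost satisfies $T_{k+1}\le2T_k+\tilde O(nd\,2^k)$ and $T_0=\tilde O(nd)$. For the first $k$ with $b_k\ge b$ this gives $T_k=\tilde O(ndL)$.

*Parallel implementation.* Form $H$ explicitly and compute

$$y=\kappa^{-1}(I+E)(I+E^2)\cdots(I+E^{2^{k-1}})\,q$$

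by repeated squaring, where $k=O(\ell)$ satisfies $2^k\ge\kappa^2(b+1)$. The residual $E^{2^k}q$ has norm at most $2^{-b-1}$. Each squaring and each factor magnifies earlier errors by at most a constant, so $b+O(\ell)$ bits suffice. The work is $\tilde O((nd^2+d^3)L)$ and the time is $\ell^{O(1)}$. □

**Lemma 3.4.** *Let $x_0$ and the unit vector $e$ be rational with $O(B)$ bits. Suppose that all $x\in x_0+e^\perp$ with $|x-x_0|\le1001$ satisfy*

$$\min_ir_i(x)\ge\frac1{n\kappa},\qquad\sum_i\frac{w_i}{r_i(x)}\le\kappa,\qquad D^2f(x)[h,h]\ge\frac{|h|^2}\kappa\quad(h\perp e).\tag{9}$$

*Suppose further that a minimizer $\bar x$ of $f$ on $x_0+e^\perp$ satisfies $|\bar x-x_0|\le500$. Then a fast computation yields a point of this hyperplane within $2^{-b}$ of $\bar x$.*

**Proof.** The function $\varphi(y)=f(x_0+\Pi y)+\frac12\langle e,y\rangle^2$ is minimized by $\bar y=\bar x-x_0$. With $\beta=\sum w_i/r_i$ its Hessian is

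$$\beta I-\beta ee^T+ee^T-\sum_i\frac{w_i}{r_i}(\Pi u_i)(\Pi u_i)^T.$$

On the ball $|y-\bar y|\le501$ its eigenvalues lie in $[\kappa^{-1},\kappa]$. The derivative of $(I-u_iu_i^T)/r_i$ has norm at most $3/r_i^2$, so the Hessian has Lipschitz constant $3n\kappa^2$ on this ball.

Start at $y=0$. A step $y\leftarrow y-\nabla\varphi(y)/\kappa$ multiplies the distance to $\bar y$ by at most $1-\kappa^{-2}$. After $O(\kappa^2\ell)$ steps the distance is at most $\delta_0=1/(3n\kappa^3)$.

From then on $|\nabla\varphi|\le1$, and a Newton step turns a distance $\delta$ into at most $\delta^2/(2\delta_0)$. Hence $O(\log B)$ Newton steps suffice, and each is fast by Lemma 3.3. In both phases an error of $2^{-b}\delta_0/(4\kappa^2)$ per step can be tolerated, so $O(B)$ bits are enough. Return $x_0+\Pi y$. □

### 3.3 The test

Define the smoothed function $F(x)=\sum_iw_i\sqrt{r_i(x)^2+\eta^4}$. Let $|x|\le4$. By (6), every index satisfies $w_i\le16p_i$ or $r_i(x)\ge s_i/4$. Estimating the summands accordingly gives

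$$0\le F(x)-f(x)\le16\eta^2,\qquad0\preceq\nabla^2F(x)\preceq16\eta^{-2}I.\tag{10}$$

---

**Algorithm 1** TEST$(c,\rho)$

1. Pass to the frame $(c,\rho)$. Apply a constant number of gradient steps to $F(x)+\frac\eta2|x|^2$, starting at $0$. Call the result $z$.
2. Evaluate $|\nabla F(z)|$ with error at most $\eta/2$. **Fail** if the result exceeds $5\eta/2$ or if $|z|>2$.
3. Compute $e$ by Lemma 3.1 from the vectors $u_i(z)$, taking an arbitrary unit vector for $u_i(z)$ if $z=P_i$. Put $t_i=\langle e,P_i-z\rangle$.
4. Divide $[-4,4)$ into 128 intervals of length $1/16$ and choose a level $t$ in each by Lemma 3.2.
5. For each level $t$:
   - Run the method of Lemma 3.4 with $x_0=z+te$ and $\kappa=2^{78}K^2$, obtaining $x\in x_0+e^\perp$.
   - Compute $v$ with $|v-\nabla f(x)|\le\gamma/200$. **Fail** if $|\Pi v|>\gamma/100$.
   - Label $t$ with $+$ if $\langle v,e\rangle\ge0$, and with $-$ otherwise.
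6. **Fail** unless two consecutive levels $t'<t''$ have the labels $-$ and $+$, in this order.
7. Return $z+\frac12(t'+t'')e$ in the original coordinates, rounded to multiples of $\rho\,2^{-\lceil\log_2d\rceil-2}$.

---

The iterations in Steps 1 and 5 are always run with the number of steps and the word length which suffice in the case $|x^*-c|\le\rho$. An overflow or a division by zero counts as failure. Thus the test is fast on every input.

**Lemma 3.5.** *If the test passes Step 2, then for all $h$*

$$f(z+h)\ge f(z)-\eta-4\eta|h|+\frac{|\Pi h|^2}{4(3+|h|)}.\tag{11}$$

**Proof.** We have $|z|\le2$ and $|\nabla F(z)|\le3\eta$. Evaluate $r_i$ and $u_i$ at $z$, and put $\theta_i=r_i/\sqrt{r_i^2+\eta^4}\in[0,1]$. Then $\nabla F(z)=\sum w_i\theta_iu_i$. By (3) and (6),

$$r_i(z+h)\ge\theta_ir_i+\theta_i\langle u_i,h\rangle+\frac{\Delta(h,u_i)}{2(3+|h|)s_i}.$$

Moreover $r_i-\theta_ir_i\le\sqrt{r_i^2+\eta^4}-r_i$, so $\sum w_i\theta_ir_i\ge f(z)-16\eta^2$ by (10). Multiply the displayed inequality by $w_i$, sum over $i$ and apply (7). □

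The next lemma makes no assumption on the position of $x^*$.

**Lemma 3.6.** *If TEST$(c,\rho)$ returns a point, then this point is within $\rho/2$ of $x^*$.*

**Proof.** We work in the frame. Put $h^*=x^*-z$ and $t^*=\langle e,h^*\rangle$. We claim that

$$t^*<t+\tfrac1{32}\ \text{ if $t$ has label }+,\qquad t^*>t-\tfrac1{32}\ \text{ if $t$ has label }-.\tag{12}$$

Let $x$ and $v$ belong to the level $t$, and let $\alpha=\langle v,e\rangle$. Step 5 guarantees $|\nabla f(x)-\alpha e|<\gamma/32$. If (12) were false, we would have $\alpha(t-t^*)\le0$ and $|x-x^*|\ge1/32$. Then (5) and convexity would give the contradiction

$$\tfrac\gamma{32}|x-x^*|\le f(x)-f(x^*)\le\langle\nabla f(x),x-x^*\rangle<\tfrac\gamma{32}|x-x^*|.$$

Since $t''-t'<1/8$, it follows that $|t^*-\frac12(t'+t'')|\le3/32$ and $|t^*|\le4+1/32$.

If $|h|\le5$ and $f(z+h)\le f(z)$, then (11) gives $|\Pi h|^2\le672\eta<1/64$. Suppose that $|h^*|>5$. By convexity the last statement applies to $h=5h^*/|h^*|$, and we get $25=|h|^2\le|t^*|^2+1/64$, which is false. Hence $|h^*|\le5$, and so $|\Pi h^*|<1/8$.

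The error before rounding is therefore less than $3/32+1/8<1/4$. Rounding adds at most $1/4$. □

**Lemma 3.7.** *If $|x^*-c|\le\rho$, then TEST$(c,\rho)$ returns a point.*

**Proof.** In the frame we have $|x^*|\le1$.

*Steps 1 and 2.* Let $z_0$ minimize $F+\frac\eta2|x|^2$. Comparison with $x^*$ and (10) give

$$f(x^*)+\tfrac\eta2|z_0|^2\le f(x^*)+16\eta^2+\tfrac\eta2.$$

Thus $|z_0|\le1.01$ and $|\nabla F(z_0)|=\eta|z_0|\le1.01\eta$. On the ball of radius 2 about $z_0$, the eigenvalues of the Hessian of the minimized function lie between the constants $\eta$ and $17\eta^{-2}$. Gradient steps with step size $\eta^2/17$ therefore contract the distance to $z_0$ by a constant factor. After a constant number of steps we have $|z|\le2$ and $|\nabla F(z)|\le2\eta$, and Step 2 is passed.

Now fix a level $t$ and $x_0=z+te$. We verify the two hypotheses of Lemma 3.4.

*The position of $\bar x$.* We have $|x_0-x^*|\le7$. By Theorem 2.1,

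$$f(x_0)-f(x^*)=\sum_iw_i\bigl(r_i(x_0)-r_i(x^*)-\langle u_i^*,x_0-x^*\rangle\bigr).$$

A summand with $s_i\le4$ is at most $14w_i\le56p_i$. A summand with $s_i>4$ is at most $98p_i$ by (2) and (6). Hence $f(\bar x)\le f(x_0)\le f(z)+98$. With $y=\bar x-x_0$ and $h=te+y$, inequality (11) yields

$$\frac{|y|^2}{4(7+|y|)}\le99+4\eta|y|.$$

This forces $|y|\le500$.

*The conditions (9).* Let $x\in x_0+e^\perp$ with $|x-x_0|\le1001$, so that $|x|\le1007$. Call $i$ *far* if $s_i>2^{20}$, and *near* otherwise. Since $r_i(x)\ge|t-t_i|$, we get from (8) and (6)

$$r_i(x)\ge\frac1{nK},\qquad\sum_i\frac{w_i}{r_i(x)}\le4+2^{20}K.$$

Let $h\perp e$ be a unit vector. For far $i$, (4) and (6) give $|u_i(x)-u_i(z)|\le2^{-8}$, and hence

$$\Delta(h,u_i(x))\ge\Delta(h,u_i(z))-2^{-7}.\tag{13}$$

Let $T$ be the set of indices with $|t-t_i|\ge1/(8K)$. By (8) we have $\sum_{i\notin T}p_i\le1/8$. For near $i\in T$ we have $r_i(x)\le2^{30}$, and so

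$$\Delta(h,u_i(x))\ge\langle u_i(x),e\rangle^2=\frac{(t-t_i)^2}{r_i(x)^2}\ge\mu:=(2^{33}K)^{-2}.$$

Thus $\Delta(h,u_i(x))\ge\mu\bigl(\Delta(h,u_i(z))-2^{-7}\bigr)$ holds for all $i\in T$, near or far. By (1), (6) and (7),

$$D^2f(x)[h,h]\ge2^{-10}\sum_{i\in T}p_i\Delta(h,u_i(x))\ge2^{-10}\mu\left(\tfrac12-\eta-\tfrac18-2^{-7}\right)\ge2^{-12}\mu=\frac1\kappa.$$

*Steps 5 and 6.* Lemma 3.4 applies. Choose $b$ with $\kappa2^{-b}\le\gamma/200$. Since $\Pi\nabla f(\bar x)=0$, the computed point satisfies $|\Pi\nabla f(x)|\le\gamma/200$, and Step 5 is passed. Finally $|t^*|\le3$. By (12) the lowest level has label $-$ and the highest has label $+$, so Step 6 is passed. □

## 4 Computing the 1-median

### 4.1 Separating the 1-median from the given points

We call a frame $(c,\rho)$ *isolating* if $|x^*-c|\le\rho$ and $|P_i-c|>2^{20}\rho$ for all $i$. The following algorithm is stated in the original coordinates.

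---

**Algorithm 2** Search for an isolating frame

Put $S=\{1,\dots,n\}$. While $S\ne\emptyset$, do the following.

1. Let $C$ be a coordinatewise median of the points $P_i$, $i\in S$, with integer coordinates.
2. If TEST$(C,2^{-L})$ returns a point, output this point and **stop**.
3. By bisection on the integers between $-L$ and $L+\lceil\log_2d\rceil+1$, find $j$ such that TEST$(C,2^j)$ fails and TEST$(C,2^{j+1})$ returns a point $c$. Put $\rho=2^j$.
4. Repeat $22+\lceil\log_2d\rceil$ times: replace $c$ by TEST$(c,\rho)$ and then halve $\rho$. Store the final frame $(c,\rho)$.
5. Choose a coordinate $k$ maximizing $|c_k-C_k|$. Delete from $S$ all $i$ with $(P_{ik}-C_k)(c_k-C_k)\le0$.

When $S$ is empty, output a stored frame with smallest $\rho$.

---

**Proposition 4.1.** *Algorithm 2 is fast. It outputs either a point within $2^{-L}$ of $x^*$ or an isolating frame.*

**Proof.** An output in Step 2 is correct by Lemma 3.6.

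In Step 3 the test fails at the lowest exponent. It succeeds at the highest one by Lemma 3.7, since $C$ and $x^*$ both lie in $[-2^L,2^L]^d$. Bisection maintains a failing lower and a succeeding upper exponent, so it finds $j$; monotonicity of the test is not needed. By Lemmas 3.7 and 3.6,

$$|x^*-C|>2^j,\qquad|x^*-c|\le2^j.$$

The same lemmas show that all tests in Step 4 succeed and that afterwards $|x^*-c|\le\rho\le2^j/(2^{22}d)$. Consequently

$$|c_k-C_k|\ge\frac{2^j-\rho}{\sqrt d}\ge(2^{22}-1)\rho.$$

Every index deleted in Step 5 therefore satisfies $|P_i-x^*|\ge|c_k-C_k|-\rho\ge2^{21}\rho$. If $S$ becomes empty, the stored frame with smallest $\rho$ satisfies $|P_i-x^*|\ge2^{21}\rho$ for all $i$. Hence it is isolating.

As $C_k$ is a median, each round deletes at least half of $S$. There are $O(\log n)$ rounds with $O(\ell)$ tests each. All radii satisfy $|\log\rho|=O(B)$, and the rounding in Algorithm 1 keeps all centers at $O(B)$ bits. □

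If $x^*$ is one of the given points, its index is never deleted, and the algorithm stops in Step 2. So this case needs no separate treatment.

### 4.2 Closing the optimality gap

In an isolating frame the Hessian of $f$ may still have an exponentially large condition number. We avoid this difficulty by staying on the curve where the resultant force is parallel to $e$.

**Proposition 4.2.** *Given an isolating frame, a fast computation yields a point within $2^{-L}$ of $x^*$.*

**Proof.** We work in the frame, where $|x^*|\le1$ and all indices are far. Compute $e$ by Lemma 3.1 from the vectors $u_i(0)$. For $|x|\le1007$ we have $2^{19}\le s_i/4\le r_i(x)\le2s_i$, and (13) holds with $z=0$. Together with (1) and (7) this gives

$$\sum_i\frac{w_i}{r_i(x)}\le4,\qquad\nabla^2f(x)\preceq4I,\qquad D^2f(x)[h,h]\ge\tfrac15|h|^2\quad(h\perp e).\tag{14}$$

Let $t^*=\langle e,x^*\rangle$ and $|t-t^*|\le2$, and let $x(t)$ minimize $f$ on $te+e^\perp$. Since $\nabla f(x^*)=0$, the gradient at the point $x^*+(t-t^*)e$ of this hyperplane has length at most 8. By (14) and convexity, $x(t)$ is unique and lies within distance 40 of that point. Hence $|x(t)-te|\le41$. Lemma 3.4 with $\kappa=5$ shows that it is fast to compute $x(t)$ to $O(B)$ bits.

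By the implicit function theorem $x(t)$ is smooth. Put $g(t)=f(x(t))$ and $H=\nabla^2f(x(t))$. We have $\langle e,x'\rangle=1$, $\langle e,x''\rangle=0$ and

$$\nabla f(x(t))=g'(t)e,\qquad Hx'=g''e,\qquad g''=\langle x',Hx'\rangle.$$

Thus $|g'(t)|$ is the optimality gap of [5] at the site $x(t)$, and $g'(t^*)=0$.

Write $x'=e+y$ with $y\perp e$. From $\langle y,Hx'\rangle=0$ and (14) we get $|y|^2/5\le4|y|$. Hence $|x'|\le21$ and $g''\le84$. A further differentiation yields

$$g'''=D^3f[x',x',x']+2\langle x'',Hx'\rangle=D^3f[x',x',x'],$$

because $Hx'$ is parallel to $e$. Comparing the two formulas in (1) term by term, we obtain

$$|g'''|\le3\cdot21\cdot2^{-19}g''\le2^{-13}g''.\tag{15}$$

This bound does not depend on how small $g''$ is.

By (5), $g(t)-g(t^*)\ge\gamma(t-t^*)^2$ for $|t-t^*|\le1$, so $g''(t^*)\ge2\gamma$. By (15), $g''\ge\gamma$ on the whole interval $|t-t^*|\le2$. For $\delta=|t-t^*|\le1$, inequality (15) also gives

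$$\left|t-\frac{g'(t)}{g''(t)}-t^*\right|=\left|\int_{t^*}^t\left(1-\frac{g''(\tau)}{g''(t)}\right)d\tau\right|\le\delta\bigl(\exp(2^{-13}\delta)-1\bigr)\le\frac{\delta^2}4.$$

Newton's method for $g'=0$, started at $t=0$, therefore reaches any prescribed accuracy of $O(B)$ bits in $O(\log B)$ steps, provided that each step is evaluated to $O(B)$ bits.

Such an evaluation is fast. We obtain $g'(t)=\langle\nabla f(x(t)),e\rangle$ from an approximation of $x(t)$. Since $|g'''|\le1$, we obtain $g''(t)$ from a difference quotient of $g'$ with increment $2^{-O(B)}$. The division loses only $O(B)$ bits, because $g''\ge\gamma$.

Finally $|x(t)-x^*|\le21|t-t^*|$. Returning to the original coordinates multiplies the error by $\rho\le2^{O(B)}$, which is compensated by $O(B)$ further bits. □

Propositions 4.1 and 4.2, together with the treatment of collinear points in Section 2, prove the main result.

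**Theorem 4.3.** *Let $n$ points in $\mathbb Z^d$ with positive integer weights be given, all numbers having absolute value at most $2^L$. A point within distance $2^{-L}$ of a 1-median can be computed deterministically*

*(a) with $ndL\log^{O(1)}(ndL)$ bit operations;*

*(b) in parallel time $\log^{O(1)}(ndL)$ with $(n+d)d^2L\log^{O(1)}(ndL)$ bit operations.*

*In particular this task lies in $\mathcal{NC}$. For fixed $d$ the algorithm in (b) also attains the bound in (a).*

The function $f$ has Lipschitz constant at most $n2^L$. Running the algorithm with $2L+\lceil\log_2n\rceil+1$ in place of $L$ therefore gives the optimal value to within $2^{-L}$, with the same bounds.

The bound in (a) cannot be improved by more than a polylogarithmic factor.

**Proposition 4.4.** *Let $d\ge2$, let $n$ be divisible by 4, and let $2^L>12nd$. Every deterministic algorithm for the task of Theorem 4.3 reads at least $nd(L-1)$ bits of some input.*

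**Proof.** Take $n/4$ copies of each of the points $\pm2^{L-1}(1,1,\dots,1)$ and $\pm2^{L-1}(-1,1,\dots,1)$, with unit weights. The 1-median is $0$.

Change one of the $L-1$ lowest bits of one coordinate. The direction of this point turns by an angle whose sine is at least $2^{-L}/\sqrt{2d}$. So in the new instance $|\nabla f(0)|\ge2^{-L}/\sqrt{2d}$, while $\nabla^2f\preceq n2^{2-L}I$ on the unit ball. The new 1-median thus has distance at least $1/(4n\sqrt{2d})>2^{1-L}$ from $0$. No output is correct for both instances, so the bit must be read. □

## 5 The inverse Fermat-Weber problem in arbitrary dimension

In the inverse problem with unit cost a further point $P_0$ is given. We look for weights $w_i^*\ge0$ which make $P_0$ a 1-median and minimize $\sum|w_i^*-w_i|$. This is the model of [5] with lower bounds 0 and without upper bounds. If $P_0$ is not a given point, the constraint reads $\sum w_i^*u_i(P_0)=0$.

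Consider an integer system

$$\sum_{j=1}^N\xi_ja_j=a_0,\qquad\xi\ge0,\tag{16}$$

with nonzero columns $a_1,\dots,a_N$, and let $W$ be a positive integer. Take the points $(a_j,0)$, $j=1,\dots,N$, with weight 1, the two points $(-a_0,\pm W)$ with weight $W$, and $P_0=0$.

**Lemma 5.1.** *If (16) has a solution $\xi$, then the optimal cost of this inverse problem is at most $N+2\sum\xi_j|a_j|$. Otherwise it is at least $2W$.*

**Proof.** Let $r=\sqrt{|a_0|^2+W^2}$, and let $w_\pm^*$ be the new weights of the last two points. The constraint is

$$w_+^*=w_-^*,\qquad\sum_{j=1}^Nw_j^*\frac{a_j}{|a_j|}=\frac{2w_+^*}ra_0.$$

Given a solution $\xi$, choose $w_\pm^*=W$ and $w_j^*=2W\xi_j|a_j|/r\le2\xi_j|a_j|$. This proves the first claim. Conversely, feasible weights with $w_+^*>0$ yield a solution of (16). If there is none, both weights $W$ must be reduced to 0. □

**Theorem 5.2.** *Fix a positive integer $k$. If the dimension is part of the input, then approximating the optimal cost of the inverse Fermat-Weber problem with unit cost within a factor $2^{n^k}$ is $\mathcal P$-hard under logarithmic space reductions.*

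**Proof.** We use the standard encoding of the $\mathcal P$-complete circuit value problem by linear constraints [9, 12]. Every gate $g$ has a variable $\xi_g\ge0$. The variables of the inputs are set to their values, and the variable of the output is set to 1. A gate $g=\neg p$ gives $\xi_g+\xi_p=1$. A gate $g=p\wedge q$ gives

$$\xi_g\le\xi_p,\qquad\xi_g\le\xi_q,\qquad\xi_p+\xi_q\le\xi_g+1.$$

With slack variables we obtain a system (16). It is solvable if and only if the circuit has value 1, and in that case it has a solution with entries in $\{0,1\}$.

Let $Z$ be the sum of the absolute values of the entries of $a_1,\dots,a_N$. Put $n=N+2$ and $W=2^{n^k}(N+2Z)$. By Lemma 5.1 the optimal cost is at most $N+2Z$ if the circuit has value 1, and at least $2\cdot2^{n^k}(N+2Z)$ otherwise. The instance can be written down in logarithmic space. □

## 6 Conclusion

For $L$-bit integer data, the Fermat-Weber point can be approximated to $L$ bits at the cost of reading the input, up to a polylogarithmic factor. It can also be approximated in polylogarithmic parallel time. Both statements hold in every dimension and for arbitrarily ill-conditioned instances. The constants and the powers of the logarithm are large, and we make no claim about practical efficiency.

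The inverse problem has a simple greedy solution in the plane [5], but for variable dimension it is $\mathcal P$-hard even to approximate. We leave open whether, for variable dimension, a single algorithm for the direct problem can achieve quasi-linear work and polylogarithmic time together.

## References

[1] Ahuja, R.K. and J.B. Orlin, Inverse optimization. *Operations Research* **49**, 2001, 771-783.

[2] Bach, F., Self-concordant analysis for logistic regression. *Electronic Journal of Statistics* **4**, 2010, 384-414.

[3] Bajaj, C., The algebraic degree of geometric optimization problems. *Discrete and Computational Geometry* **3**, 1988, 177-191.

[4] Brent, R.P. and P. Zimmermann, *Modern Computer Arithmetic.* Cambridge University Press, 2010.

[5] Burkard, R.E., M. Galavii and E. Gassner, The inverse Fermat-Weber problem. *Report 2008-14*, Institut für Optimierung und Diskrete Mathematik, Graz University of Technology, 2008.

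[6] Cai, M.C., X.G. Yang and J.Z. Zhang, The complexity analysis of the inverse center location problem. *Journal of Global Optimization* **15**, 1999, 213-218.

[7] Chandrasekaran, R. and A. Tamir, Algebraic optimization: the Fermat-Weber location problem. *Mathematical Programming* **46**, 1990, 219-224.

[8] Cohen, M.B., Y.T. Lee, G. Miller, J. Pachocki and A. Sidford, Geometric median in nearly linear time. *Proceedings of STOC*, 2016. arXiv:1606.05225.

[9] Dobkin, D., R.J. Lipton and S. Reiss, Linear programming is log-space hard for P. *Information Processing Letters* **8**, 1979, 96-97.

[10] Ghadiri, M., R. Peng and S.S. Vempala, The bit complexity of efficient continuous optimization. *Proceedings of FOCS*, 2023. arXiv:2304.02124.

[11] Ghashami, M., E. Liberty, J.M. Phillips and D.P. Woodruff, Frequent Directions: simple and deterministic matrix sketching. *SIAM Journal on Computing* **45**, 2016, 1762-1792.

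[12] Greenlaw, R., H.J. Hoover and W.L. Ruzzo, *Limits to Parallel Computation: P-Completeness Theory.* Oxford University Press, 1995.

[13] Kiełbasiński, A., Iterative refinement for linear systems in variable-precision arithmetic. *BIT* **21**, 1981, 97-103.

[14] Megiddo, N., Linear programming in linear time when the dimension is fixed. *Journal of the ACM* **31**, 1984, 114-127.

[15] Overton, M.L., A quadratically convergent method for minimizing a sum of Euclidean norms. *Mathematical Programming* **27**, 1983, 34-63.

[16] Schönhage, A. and V. Strassen, Schnelle Multiplikation großer Zahlen. *Computing* **7**, 1971, 281-292.

[17] Weiszfeld, E., Sur le point pour lequel la somme des distances de n points donnés est minimum. *Tôhoku Mathematical Journal* **43**, 1937, 355-386.

[18] Xue, G. and Y. Ye, An efficient algorithm for minimizing a sum of Euclidean norms with applications. *SIAM Journal on Optimization* **7**, 1997, 1017-1036.
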